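\documentclass{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times,hyperref}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ws}{w^\star}
\newcommand{\ks}{{k^\star}}
\newcommand{\LWE}{\mathrm{LWE}}
\newcommand{\SIVP}{\mathrm{SIVP}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\fr}{frac}

\title{Lattices Govern Single Index Models with Small Noise\\
\Large Linear Sample Complexity without Noise and Worst-Case Hardness for Phase Retrieval}
\author{Claude}
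\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study learning a single index model $\sigma(\ws\cdot x)$ with a fixed, known link from Gaussian samples in $d$ dimensions. Damian et al.~\cite{smooth} showed that smoothed SGD succeeds with about $d^{\ks/2}$ samples, where $\ks$ is the information exponent. With the generative exponent in place of $\ks$, this rate is optimal for statistical query and low-degree algorithms. We ask what holds for arbitrary polynomial-time algorithms when the label noise is small. Without noise, we learn every nonconstant Lipschitz link from $O(d)$ samples, whatever its exponents, and every piecewise invertible link from $d+1$ samples. With inverse-polynomial noise, we prove that learning any non-monotone polynomial link, or solving phase retrieval, from $d+cd/\log d$ samples is as hard as Learning with Errors, even though the samples determine $\ws$. To our knowledge this is the first computational-statistical gap for a fixed link that follows from a worst-case assumption. At this sample size the reductions run in both directions: learning is equivalent, for quantum algorithms, to approximating a worst-case lattice problem.
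\end{abstract}

\section{Introduction}

In many high-dimensional estimation problems, the best efficient algorithms use more samples than exhaustive search does. The usual evidence that such a gap is real is a lower bound for a restricted family of algorithms, such as statistical queries, low-degree polynomials or message passing. This evidence can misl@ead, since some problems that are hard for these families have polynomial-time solutions \cite{szb,zswb,mao}. Evidence that applies to every efficient algorithm has to come from a reduction.

The Gaussian single index model, in which labels are noisy values of $\sigma(\ws\cdot x)$, is a standard test case. Online SGD needs about $d^{\ks-1}$ samples \cite{bagj}. Damian, Nichani, Ge and Lee \cite{smooth} lowered this to $d^{\ks/2}$ by smoothing the loss, which matches the correlational statistical query bound. Damian, Pillaud-Vivien, Lee and Bruna \cite{gen} then showed that the generative exponent plays the same role for all statistical query and low-degree algorithms, and that smooth noiseless links can have any generative exponent.

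Much less is known about unrestricted algorithms. Lattice reduction learns a few special links from $d+1$ almost noiseless samples \cite{ahss,szb}. Cryptographic hardness is known for periodic links whose frequency grows with $d$ \cite{clwe,szb,gvv}. We know of no fixed link, not even $\sigma(z)=|z|$, for which a standard worst-case assumption had been shown to imply any gap.

We prove that such a gap exists for every non-monotone polynomial link and for phase retrieval, and we identify its source. Theorems~\ref{thm:all} and~\ref{thm:alg} show that the gap disappears when the noise is exponentially small. Theorem~\ref{thm:hard} shows that with larger noise, recovering $\ws$ from $d+cd/\log d$ samples would break Learning with Errors (LWE). At this sample size, and under subexponential-modulus LWE, the two results place the boundary of polynomial time at noise level $\exp(-d^{1\pm o(1)})$. The main observation behind the reduction is that the model produces its own lattice. The first $d-2$ samples confine $\ws$, apart from two coordinates, to a known shifted lattice, and one turning point of $\sigma$ leaves $\Omega(d)$ bits of uncertainty about its position there.

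Our lower bound concerns sample sizes just above the information-theoretic threshold. It does not establish the conjectured $d^{\ks/2}$ barrier at constant noise, which remains open.

Section~\ref{sec:setting} defines the model, the algorithm and the lattice problems. Section~\ref{sec:main} states the results, Section~\ref{sec:sketch} explains the main ideas, and Section~\ref{sec:disc} discusses consequences and limitations. Complete proofs are in the appendix.

\section{Related Work}

Beyond \cite{bagj,smooth,gen}, Chen and Meka \cite{cm} learn polynomial links from $\tilde O(d)$ samples, and Wei, Damian and Lee \cite{wdl} replace explicit smoothing by averaged Langevin dynamics. In the proportional regime, Barbier et al.~\cite{barbier} compute the information-theoretic and message passing thresholds for generalized linear models. For noiseless real phase retrieval these are $n/d=1$ and $n/d\approx1.13$. Theorem~\ref{thm:hard} proves hardness at the lower edge of this interval once a small amount of noise is added.

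Our algorithm descends from the subset-sum algorithm of Lagarias and Odlyzko \cite{lo}. Andoni et al.~\cite{ahss} applied that method to noiseless phase retrieval, and Song, Zadik and Bruna \cite{szb} to phase retrieval and the cosine link with exponentially small noise. Zadik et al.~\cite{zswb} and Diakonikolas and Kane \cite{dk} used it to find a hidden direction with a discrete marginal. Using lattice reduction to defeat statistical query bounds is their idea. What we add on the algorithmic side is that the link needs no algebraic structure, together with a reduction to the same lattice problem that appears in our lower bound.

Bruna et al.~\cite{clwe} introduced continuous LWE. It implies hardness for the link $\cos(2\pi\gamma z)$ when $\gamma$ grows with $d$ \cite{szb,gvv}. Diakonikolas et al.~\cite{dkpp} point out, for the related problem of non-Gaussian component analysis, that these reductions are tailored to one type of distribution. Lattice assumptions also give hardness for variants of sparse regression \cite{gvv2} and for the symmetric perceptron \cite{vv}. Sparse phase retrieval is hard under planted clique assumptions \cite{bb}. Our reduction uses the lossy matrix argument of Goldwasser et al.~\cite{gkpv}. Micciancio and Peikert \cite{mp} used lossiness to prove that LWE with binary errors is hard when the number of samples exceeds the dimension by a $1/\log$ fraction. Theirs is the closest earlier result to Theorem~\ref{thm:hard}. The new steps are the entropy bound for a Gaussian design and the embedding of LWE into a model with no periodicity.

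\section{Setting}\label{sec:setting}

\subsection{Data distribution and link function}

For an unknown $\ws\in S^{d-1}$ we observe $n$ independent samples
\[
x_i\sim N(0,I_d),\qquad y_i=\sigma(z_i)+\varsigma\xi_i,\qquad\text{where } z_i=\ws\cdot x_i \text{ and } \xi_i\sim N(0,1).
\]
We write $X$ for the matrix with rows $x_i$. Even links identify $\ws$ only up to sign, so we measure error by $\err(\hat w):=\min_\pm\|\hat w\pm\ws\|$. The link is known and does not depend on $d$.

\begin{assumption}\label{as:link}
The link $\sigma$ is locally Lipschitz, and $|\sigma'(u)|\le C_1(1+u^2)^{C_2}$ almost everywhere. For rational $u$, the value $\sigma(u)$ can be computed to $B$ bits in time polynomial in $B$ and the length of $u$.
\end{assumption}

Assumption~\ref{as:link} is in force throughout. Some results use two further properties.

\begin{definition}\label{def:pi}
The link is \emph{piecewise invertible} with $m$ pieces if $\R$ is a union of $m$ closed intervals with polynomial-time computable endpoints, and for some $C_3\ge1$ and all $u,v$ in the same interval,
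\[
|\sigma(u)-\sigma(v)|\ge C_3^{-1}e^{-C_3(u^2+v^2)}|u-v|^{C_3}.
\]
\end{definition}

\begin{definition}\label{def:turn}
The link has a \emph{turning point} at $u_0$ if it is $C^1$ on a punctured neighborhood of $u_0$ and, for some $\alpha\ge1$, the ratio $\sigma'(u)\big/\big(\operatorname{sign}(u-u_0)|u-u_0|^{\alpha-1}\big)$ stays in a compact interval not containing $0$ on that neighborhood.
\end{definition}

\begin{example}\label{ex}
The following links illustrate the definitions.
\begin{itemize}
\item Every nonconstant polynomial with rational coefficients is piecewise invertible. It has a turning point unless it is monotone. This includes every Hermite polynomial $He_k$ with $k\ge2$.
\item The phase retrieval links $|z|$ and $z^2$ have two pieces and a turning point.
\item The link $z^2e^{-z^2}$ has four pieces and a turning point. Its generative exponent is $4$, so statistical query and low-degree algorithms need about $d^2$ samples even when $\varsigma=0$ \cite{gen}.
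\end{itemize}
\end{example}

\subsection{Algorithm: regression over lists of preimages}

From each label $y_i$ we compute a short list $R_i$ of rationals, one of which is within $\rho$ of $z_i$. Choosing the right entry of every list is a combinatorial search. We relax it by allowing arbitrary integer combinations. For $r\in R_1$ and coefficients $a=(a_{i,u})_{i\ge2,\,u\in R_i}$, define $v(r,a)\in\R^n$ by
\[
v_1=r,\qquad v_i=\sum_{u\in R_i}a_{i,u}\,u\quad(i\ge2).
\]
Let $X^+$ be the pseudoinverse of $X$, let $P=I-XX^+$, and set
\begin{equation}\label{eq:phi}
\Phi(r,a):=\big(\|a\|^2+\rho^{-2}\|Pv(r,a)\|^2\big)^{1/2}.
\end{equation}
For fixed $r$, minimizing $\Phi$ over integer $a$ is a closest vector problem of rank less than $M:=\sum_i|R_i|$. Babai's algorithm \cite{babai} solves it within a factor $2^{M/2}$ in polynomial time.

\begin{algorithm}[H]
\KwIn{matrix $X$, lists $R_1,\dots,R_n$, precision $\rho$}
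\For{$r\in R_1$ with $|r|\ge d^{-2}/2$}{
Use Babai's algorithm to find an integer vector $a_r$ that approximately minimizes $\Phi(r,\cdot)$
}
$v\leftarrow v(r,a_r)$ for the $r$ with the smallest $\Phi(r,a_r)$\\
\Return $X^+v/\|X^+v\|$
\caption{Lattice Regression}\label{alg}
\end{algorithm}

\subsection{Lattice problems and LWE}

The \emph{shortest independent vectors problem} $\SIVP_\gamma$ asks for $\ell$ linearly independent vectors in a given lattice of rank $\ell$, the longest of which is at most $\gamma$ times longer than necessary.

\begin{definition}
Let $q$ be prime, and let $\chi$ be $N(0,\ell)$ rounded to the nearest integer. Draw $F$ uniformly from $\Z_q^{2\ell\times\ell}$, and draw $u\sim\chi^\ell$ and $e\sim\chi^{2\ell}$. The problem $\LWE_{\ell,q}$ is to distinguish $(F,Fu+e\bmod q)$ from a uniformly random pair.
\end{definition}

We use the following worst-case to average-case theorem. It is due to Regev \cite{regev}, in the version for all moduli from \cite{prs}, combined with the reduction to short secrets in \cite{acps}.

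\begin{fact}\label{fact:regev}
Let $\ell\le q\le2^{\mathrm{poly}(\ell)}$. A classical or quantum polynomial-time algorithm with advantage $1/\mathrm{poly}(\ell)$ for $\LWE_{\ell,q}$ yields a quantum polynomial-time algorithm for $\SIVP_\gamma$ on all lattices of rank $\ell$, with $\gamma=q\cdot\mathrm{poly}(\ell)$.
\end{fact}

The \emph{polynomial-modulus LWE assumption} is that no such distinguisher exists for any $\ell\le q\le\mathrm{poly}(\ell)$. The \emph{subexponential-modulus} assumption extends this to $q\le\exp(\ell^{1-\delta})$ for each fixed $\delta>0$.

\section{Main Results}\label{sec:main}

Constants may depend on $\sigma$, and ``with high probability'' means with probability $1-o(1)$ as $d\to\infty$. Our first result is that no noiseless link is hard. Let $p:=\Pr_{z\sim N(0,1)}[\sigma'(z)\ne0]$, which is positive unless $\sigma$ is constant.

\begin{theorem}[Every noiseless link]\label{thm:all}
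Let $\sigma$ be nonconstant, let $\varsigma=0$, and fix $\delta>0$. There is an algorithm that takes $\lceil(1+\delta)d/p\rceil$ samples and any $\epsilon\in(0,1)$, runs in time $\mathrm{poly}(d,\log(1/\epsilon))$, and achieves $\err\le\epsilon$ with high probability.
\end{theorem}

Arbitrarily accurate recovery needs at least $d-1$ samples even if the $z_i$ are revealed. So the rate is optimal, and when $p=1$ so is the leading constant. The algorithm only evaluates $\sigma$. Given an evaluation oracle, it therefore applies to the smooth links of arbitrarily large generative exponent constructed in \cite{gen}.

For piecewise invertible links we can quantify the effect of noise.

\begin{theorem}[Small noise]\label{thm:alg}
Let $\sigma$ be piecewise invertible with $m$ pieces, and let $n=d+s$ with $1\le s\le d$. There is a constant $C$ such that, for every $\epsilon\in(0,1)$, one can achieve $\err\le\epsilon$ with high probability
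\begin{enumerate}
\item[(a)] in polynomial time, if $\varsigma\le\epsilon^C\,2^{-Cd^2/s}$;
\item[(b)] in polynomial time with an oracle for $\SIVP_\gamma$ in rank at most $mn$, if $\varsigma\le\epsilon^C(\gamma d)^{-C(d/s)^3}$;
\item[(c)] by exhaustive search over at most $m^n$ candidates, if $\varsigma\le(\epsilon/d)^C\,m^{-Cd/s}$.
\end{enumerate}
\end{theorem}

For $s\asymp d/\log d$, exhaustive search tolerates inverse-polynomial noise, while part (a) needs $\varsigma\le\exp(-Cd\log d)$. Our main result shows that a difference of this kind is unavoidable.

\begin{theorem}[Hardness for every link with a turning point]\label{thm:hard}
Let $\sigma$ have a turning point. There are constants $c,C,\epsilon_0>0$ with the following property. Fix $\delta>0$, and let $d$ be large. Let $\ell=\lfloor cd/\log d\rfloor$, let $\varsigma\in(0,1]$, and let $q$ be a prime with $d^C/\varsigma\le q\le e^{cd}$. Suppose that an algorithm runs in time $T$, uses $d+\ell$ samples with noise level $\varsigma$, and achieves $\err\le\epsilon_0$ with probability at least $\delta$ when $\ws$ is uniform. Then $\LWE_{\ell,q}$ can be solved with advantage $\delta/(2d)$ in time $\mathrm{poly}(d,T)$.
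\end{theorem}

The accuracy $\epsilon_0$ is a constant, and the reduction uses the learner as a black box. Table~\ref{tab} combines the two theorems. For a monotone polynomial link we have $m=1$, so part (c) is simply least squares. Hence, under polynomial-modulus LWE, a nonconstant polynomial link has a gap in the first row of the table if and only if it is not monotone.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Noise level & Unbounded time & Polynomial time\\
\midrule
$1/\mathrm{poly}(d)\le\varsigma\le d^{-C}$ & solvable & hard under polynomial-modulus LWE\\
$\exp(-d^{1-\delta})\le\varsigma\le d^{-C}$ & solvable & hard under subexponential-modulus LWE\\
$\varsigma\le\exp(-Cd\log d)$ & solvable & solvable\\
\bottomrule
\end{tabular}
\caption{Recovering $\ws$ to error $\epsilon_0$ from $d+\lfloor cd/\log d\rfloor$ samples, for a piecewise invertible link with a turning point.}\label{tab}
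\end{table}

Theorem~\ref{thm:alg}(b) and Fact~\ref{fact:regev} involve the same lattice problem, so the reductions form a cycle.

\begin{corollary}[Equivalence]\label{cor}
Let $\sigma$ be piecewise invertible with a turning point, and let $c,\epsilon_0$ be as in Theorem~\ref{thm:hard}. The following are equivalent.
\begin{enumerate}
\item[(i)] For some $\beta>1$, a quantum polynomial-time algorithm achieves $\err\le\epsilon_0$ with probability at least $1/2$, for all large $d$, from $d+\lfloor cd/\log d\rfloor$ classical samples with $\varsigma=\exp(-\log^\beta d)$.
\item[(ii)] For some $\beta>1$, a quantum polynomial-time algorithm solves $\SIVP_\gamma$ on all lattices of large rank $\ell$, with $\gamma=\exp(\log^\beta\ell)$.
\end{enumerate}
The same holds with $\varsigma=\exp(-d^\beta)$, $\gamma=\exp(\ell^\beta)$ and $\beta\in(0,1)$.
\end{corollary}

Statement (ii) does not mention $\sigma$. In this regime phase retrieval, every $He_k$ with $k\ge2$, and $z^2e^{-z^2}$ are therefore equivalent to one another, although their exponents differ.

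\section{Proof Sketch}\label{sec:sketch}

We first explain why the algorithm works, and then describe the two steps of the reduction. The proofs are in Appendices~\ref{app:alg} and~\ref{app:hard}.

\subsection{Why the Integer Relaxation Is Exact}

Condition on $z=X\ws$ and on the noise. This fixes the lists. The column space of $X$ is now a uniformly random $d$-dimensional subspace of $\R^{d+s}$ that contains $z$. A fixed vector that is not parallel to $z$ lies within $\rho$ of this subspace with probability about $\rho^s$. Babai's algorithm can return at most $2^{O(M^2)}$ different vectors. If $\rho^s2^{O(M^2)}$ is small, the vector it returns must be almost parallel to $z$, and then least squares recovers $\pm\ws$. The link enters only through the list sizes. A Lipschitz function has few preimages of a typical value, so the lists are short.

\subsection{A Turning Point Leaves Linear Entropy}

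Take $d-2$ noiseless samples. Reveal every $z_i$, except that when $z_i$ is within about $\tau$ of the turning point, we hide the side on which it lies. This hides a string $b$ of about $\tau d$ bits. Each possible string gives a solution of the linear system, and the only evidence against a wrong string is that its solution is too long.

Changing $b$ moves $z$ by a vector of squared norm about $\tau^3d$. The squared singular values of a square Gaussian matrix have density about $x^{-1/2}$ near zero. We therefore expect the information about $b$ to be at most of order
\[
d\int_0^\infty\log\Big(1+\frac{\tau^3}{x}\Big)\frac{dx}{\sqrt x}\asymp\tau^{3/2}d.
\]
For a small constant $\tau$ this is much less than $\tau d$, so $b$ keeps $\Omega(d)$ bits of entropy.

\subsection{How LWE Hides the Remaining Labels}

Apart from two coordinates, $\ws$ is a known vector plus $\sum_ib_ih_i$, with known $h_i$. A further sample $x$ measures $\sum_ib_i(x\cdot h_i)$. The digits of $x\cdot h_i$ below scale $d^{-6}$ are almost uniform, so we can overwrite them with the entries of a uniform matrix $A$ modulo $q$.

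Under LWE, the learner cannot notice if $A$ is replaced by $FD+E$, where $D$ has only $\ell$ rows and both $D$ and $E$ have small entries. After this change, the low digits of all the new labels are determined by $Db$, up to an error that the noise covers. The high digits of each label carry $O(\log d)$ bits. So $\ell$ new samples reveal only $O(\ell\log d+\log q)$ bits. For $\ell=cd/\log d$ this is less than the entropy of $b$, and the learner must fail.

\section{Discussion}\label{sec:disc}

\subsection{The Generative Exponent}

The lower bounds of \cite{gen} apply at every noise level, including zero. Theorem~\ref{thm:all} shows that they can describe polynomial time only in the presence of noise. The type of noise matters as well as its size. If the noise takes values in a fixed, known, finite set of rationals, we can take the union of the lists over these values, and the proof of Theorem~\ref{thm:alg}(a) applies unchanged.

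Theorem~\ref{thm:alg}(b) with $s=d$ also constrains future hardness proofs. Suppose that some piecewise invertible link cannot be learned efficiently from $2d$ samples at any inverse-polynomial noise level. Then $\SIVP$ is hard to approximate within every polynomial factor. Any assumption that yields the $d^{\ks/2}$ barrier at these noise levels must therefore imply the worst-case hardness of lattice problems.

\subsection{Limitations}

Our polynomial-time algorithms need exponentially accurate data and exact knowledge of the link. Theorem~\ref{thm:hard} shows that, under subexponential-modulus LWE, nearly this much label accuracy is necessary when $n\le d+cd/\log d$.

The reduction spends $\Theta(\log d)$ bits of entropy on each additional sample, which is why it stops at that sample size. The same restriction appears for LWE with binary errors \cite{mp}. We do not know how to reach $(1+\Omega(1))d$ samples or constant noise. In particular, hardness of phase retrieval in the rest of the interval $1<n/d<1.13$ remains open.

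\appendix

\section{Background and Notation}

Throughout, $d$ is sufficiently large, and $C$ denotes a constant that may change from line to line. We write $\fr(u)=u-\lfloor u\rfloor$.

\subsection{Spheres and Gaussian Matrices}

\begin{fact}\label{fact:sphere}
Let $u$ be uniform on $S^{k-1}$, and let $1\le j\le k-2$. The first $j$ coordinates of $u$ have a density on the unit ball that is proportional to $(1-\|\cdot\|^2)^{(k-j-2)/2}$ and bounded by $(k/2\pi)^{j/2}$. Consequently their norm is at most $\eta$ with probability at most $(\eta\sqrt k)^j$. For $j=k-2$ they are uniform on the ball.
\end{fact}

\begin{fact}\label{fact:neg}
If $X$ has linearly independent columns, then $\|X^+\|_F^2=\sum_j\delta_j^{-2}$, where $\delta_j$ is the distance from column $j$ to the span of the other columns.
\end{fact}

\begin{lemma}\label{lem:mp}
Let $N=d-2$, let $X_0\in\R^{N\times d}$ be standard Gaussian, and let $\Sigma=X_0X_0^\top/N$. For fixed $\nu>0$, with high probability $\|X_0\|\le3\sqrt d$, $\|X_0^+\|\le d$, and
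\[
\tr(\Sigma+\nu I)^{-1}\le2N/\sqrt\nu,\qquad\log\det(\Sigma+\nu I)-\log\det\Sigma\le3N\sqrt\nu.
\]
\end{lemma}
\begin{proof}
The bound on $\|X_0\|$ is standard. Fact~\ref{fact:neg} applied to $X_0^\top$ gives $\E\|X_0^+\|_F^2=N\,\E[1/\chi_3^2]=N$, and Markov's inequality bounds $\|X_0^+\|$.

The spectral measure of $\Sigma$ converges to the Marchenko--Pastur law $\mu$ with ratio one. Its density is at most $1/(\pi\sqrt x)$, and $\int\log x\,d\mu=-1$. Also, $\det(X_0X_0^\top)$ is a product of independent variables $\chi_3^2,\dots,\chi_d^2$. Its logarithm has mean $d\log d-d+O(\log d)$ and variance $O(\log d)$, so $N^{-1}\log\det\Sigma\to-1$ in probability. After division by $N$, the two left-hand sides therefore converge in probability to $\int(x+\nu)^{-1}d\mu\le\nu^{-1/2}$ and $\int\log(1+\nu/x)\,d\mu\le2\sqrt\nu$.
\end{proof}

\subsection{Precision}\label{app:prec}

Algorithms read polynomially many bits of each real input. Given a bound $H$ on $\|a\|$, we replace $P$ in \eqref{eq:phi} by a rational approximation that changes $\Phi$ by at most $1$ whenever $\|a\|\le H$. This takes polynomial time, because $\|X^+\|\le2d^4$ by Lemma~\ref{lem:generic}. The estimates in Appendix~\ref{app:alg} allow for this additive error.

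The reduction in Appendix~\ref{app:hard} is written with real numbers. With high probability, every quantity it inverts is at least $2^{-\mathrm{poly}(d)}$ in size, and every quantity that it rounds or passes to the learner has density at most $2^{\mathrm{poly}(d)}$. The point $u_0$ and the map $\iota$ defined there are computed by ternary search and bisection. A run with $\mathrm{poly}(d,T)$ bits therefore gives the learner the same $T$ leading bits of each input as the exact run, with high probability.

\section{Proofs of Theorems~\ref{thm:all} and~\ref{thm:alg}}\label{app:alg}

Appendix~\ref{app:lr} analyzes Algorithm~\ref{alg} for arbitrary lists. The remaining subsections construct the lists.

\subsection{Analysis of Lattice Regression}\label{app:lr}

We condition on $z=X\ws$ and on the label noise. With high probability $d^{-2}\le|z_i|\le2\sqrt{\log d}$ for all of the $O(d)$ samples, and we assume this from now on. In particular $\|z\|\le d$. Under the conditioning,
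\[
X=z(\ws)^\top+G,\qquad\text{where the rows of $G$ are i.i.d. } N(0,I-\ws(\ws)^\top).
\]
This remains true if we keep only a subset of samples chosen by looking at the labels. Suppose that $n=d+s$ samples are kept, with $1\le s\le d$.

\begin{lemma}\label{lem:generic}
Let $\V\subset\R^n$ be a finite set that does not depend on $G$. With probability $1-O(1/d)$, we have $\|X^+\|\le2d^4$, and every $v\in\V$ satisfies
\begin{equation}\label{eq:par}
\|v-(v_1/z_1)z\|\le2d^5|\V|^{1/s}\|Pv\|.
\end{equation}
On this event, every $v\in\V$ with $|v_1|\ge d^{-2}/2$ also satisfies
\begin{equation}\label{eq:err}
\err\big(X^+v/\|X^+v\|\big)\le16d^{12}|\V|^{1/s}\|Pv\|,
\end{equation}
where $0/0$ stands for any unit vector.
\end{lemma}
\begin{proof}
The range of $P$ is a uniformly random $s$-dimensional subspace of $z^\perp$, and $z^\perp$ has dimension $n-1$. Let $u$ be the projection of $v$ onto $z^\perp$, so that $Pv=Pu$. Apply Fact~\ref{fact:sphere} with $\eta=d^{-2}|\V|^{-1/s}$ and take a union bound. Except with probability $(\sqrt n/d^2)^s\le1/d$, every $v\in\V$ has $\|u\|\le d^2|\V|^{1/s}\|Pv\|$. Since $v-(v_1/z_1)z=u-(u_1/z_1)z$ and $\|z\|/|z_1|\le d^3$, this proves \eqref{eq:par}.

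In an orthonormal basis that starts with $\ws$, the columns of $X$ are $z$ and $d-1$ independent standard Gaussian vectors. Each Gaussian column is within $d^{-2}$ of the span of the others with probability at most $d^{-2}$. By Fact~\ref{fact:sphere}, the column $z$ is within $d^{-2}\|z\|$ of the span of the others with probability at most $\sqrt n/d^2$. Outside these events, Fact~\ref{fact:neg} gives $\|X^+\|^2\le d^5+d^8$.

Finally, $X^+z=\ws$, so $X^+v$ is within $4d^9|\V|^{1/s}\|Pv\|$ of $(v_1/z_1)\ws$. If $|v_1|\ge d^{-2}/2$, then $|v_1/z_1|\ge d^{-3}/2$. Normalization at most doubles the relative error, which proves \eqref{eq:err}.
\end{proof}

\begin{lemma}\label{lem:alg}
Suppose that the lists do not depend on $G$, and that each $R_i$ has an entry within $\rho\le d^{-2}/2$ of $z_i$. Then with probability $1-O(1/d)$, Algorithm~\ref{alg} achieves $\err\le\rho\,2^{CM^2/s}$.
\end{lemma}
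\begin{proof}
Let $(r,a)$ select one correct entry from each list. Then $\|a\|^2\le n$ and $\|Pv\|=\|P(v-z)\|\le\rho\sqrt n$, so $\Phi(r,a)\le\sqrt{2n}$. Put $H=3\cdot2^{M/2}\sqrt n$. Allowing for the rounding in Appendix~\ref{app:prec}, the pair chosen by the algorithm has $\Phi\le H$. Its vector $v$ thus satisfies $\|Pv\|\le H\rho$ and belongs to
\[
\V=\{v(r,a):r\in R_1,\ a\text{ integer},\ \|a\|\le H\}.
\]
Since $|\V|\le M(3H)^M\le2^{CM^2}$ and $M>d\ge s$, the claim follows from \eqref{eq:err}.
\end{proof}

\subsection{Lists for an Arbitrary Lipschitz Link}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let $Z=\lceil2\sqrt{\log d}\rceil$, and let $L=\mathrm{polylog}(d)$ be a Lipschitz constant for $\sigma$ on $[-Z,Z]$. Let $B=\lceil Cd^4+\log_2(1/\epsilon)\rceil$. For $0\le j\le B$, divide $[-Z,Z]$ into dyadic intervals of length $2^{-j}$, which we call level $j$.

Given a label $y$, we search these intervals from coarse to fine. For a level $j$ interval with midpoint $u$, we compute $|\sigma(u)-y|$ to accuracy $L2^{-j}$. We keep the interval if the result is at most $2L2^{-j}$, and we examine only the children of kept intervals. If $y=\sigma(z_i)$, every interval containing $z_i$ is kept. We reject the sample if more than $d(B+1)$ intervals are kept in total, or more than $d$ at level $B$. Otherwise its list consists of the midpoints kept at level $B$. The search takes polynomial time, and every accepted list has an entry within $\rho=2^{-B}$ of $z_i$.

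It remains to bound the probability of rejection. Let $N_j(y)$ count the level $j$ midpoints $u$ with $|\sigma(u)-y|\le3L2^{-j}$. This bounds the number of intervals kept at level $j$, and
\[
\int_\R N_j(y)\,dy=2Z2^j\cdot6L2^{-j}=12ZL.
\]
By Markov's inequality, the rejected labels lie in a set of Lebesgue measure at most $24ZL/d=o(1)$, uniformly in $B$. By the area formula, $\sigma'=0$ almost everywhere on the preimage of a null set. So the fixed finite measure $E\mapsto\Pr[\sigma(z)\in E,\ \sigma'(z)\ne0]$ is absolutely continuous. Each sample is therefore accepted with probability at least $p-o(1)$.

With high probability at least $d+1$ of the $\lceil(1+\delta)d/p\rceil$ samples are accepted. Apply Lemma~\ref{lem:alg} to the first $d+1$ of them. Here $s=1$ and $M\le d(d+1)$, so $\err\le2^{-B}2^{O(d^4)}\le\epsilon$.
\end{proof}

\subsection{Lists for a Piecewise Invertible Link}

\begin{proof}[Proof of Theorem~\ref{thm:alg}(a) and (c)]
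Let $\bar\varsigma$ be the stated upper bound on $\varsigma$, and let $Z=2\sqrt{\log d}$. With high probability $|z_i|,|\xi_i|\le Z$ for all $i$. The link is monotone on each piece. On each piece intersected with $[-Z,Z]$, use bisection to find a rational $r$ that minimizes $|\sigma(r)-y_i|$ up to an additive $\bar\varsigma$. These points form $R_i$, so $|R_i|\le m$.

On the piece containing $z_i$ we have $|\sigma(r)-\sigma(z_i)|\le(2Z+1)\bar\varsigma$. Definition~\ref{def:pi} then gives $|r-z_i|\le d^9\bar\varsigma^{1/C_3}$. Let $\rho$ be this bound rounded up to a power of two.

Part (a) now follows from Lemma~\ref{lem:alg} with $M\le2md$. For part (c), let $\V$ consist of the vectors in $R_1\times\dots\times R_n$ with $|v_1|\ge d^{-2}/2$. Choose $v\in\V$ to minimize $\|Pv\|$ up to an additive $\rho$. Then $\|Pv\|\le2\rho\sqrt n$, and \eqref{eq:err} gives $\err\le d^{13}m^{n/s}\rho\le\epsilon$.
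\end{proof}

\subsection{Reduction to the Shortest Independent Vectors Problem}

An $\SIVP$ oracle can decode a target that is much closer to the lattice than the length of its shortest vector. Our lattice may have short vectors, which come from integer relations within a list, such as $r+(-r)=0$. We first project these away.

\begin{proof}[Proof of Theorem~\ref{thm:alg}(b)]
Use the lists and the precision $\rho$ from the previous proof, and view $R_i$ as a vector $r_i$ of dimension $m_i\le m$. For a large constant $C_0$, set
\[
H=\gamma d^2,\qquad J=\lfloor2mn/s\rfloor+1,\qquad H_j=(m+1)^jH,\qquad\Gamma=H_J^{\lceil C_0d/s\rceil},\qquad\theta_j=\rho\Gamma^j.
\]
For $i\ge2$ and $0\le j\le J$, define
\[
W_i^j=\spn\{k\in\Z^{m_i}:\|k\|_\infty\le H_j,\ |k\cdot r_i|\le\theta_j\}.
\]
These spaces can be computed by integer programming in fixed dimension \cite{lenstra}. They increase with $j$, and for each $i$ there are at most $m$ strict increases. So there is a $j<J$ such that $W_i^j\ne W_i^{j+1}$ for fewer than $s/2$ samples. Fix this $j$ and discard those samples. This leaves $d+s'$ samples with $s'>s/2$.

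Let $\Pi_i$ be the orthogonal projection onto $(W_i^j)^\perp$. Choose a basis of $W_i^j$ from the integer vectors that define it. Its Gram determinant is at least $1$, and its singular values are at most $mH_j$. So they are all at least $(mH_j)^{1-m}$, which gives
\[
\|r_i-\Pi_ir_i\|\le\theta_j(mH_J)^m=:\rho'/2.
\]
We now use \eqref{eq:phi} with $\rho'$ in place of $\rho$, and with each block $a_i$ ranging over the rational lattice $\Pi_i\Z^{m_i}$. The associated lattice is
\[
\mathcal L=\big\{\big(a,\ Pv(0,a)/\rho'\big):a_i\in\Pi_i\Z^{m_i}\big\}.
\]
For the correct $r\in R_1$, let $a^\star$ be the projection of the correct selection. It has $|v_i(r,a^\star)-z_i|\le\rho'$ for all $i$, so $\Phi(r,a^\star)\le2\sqrt n$ after rounding.

If $\|a\|\le H$, then each $a_i$ equals $\Pi_ik_i$ for an integer vector with $\|k_i\|_\infty\le H+mH_j\le H_{j+1}$. To see this, reduce any integer preimage modulo the chosen basis of $W_i^j$. Hence the set
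\[
\V=\{v(r,a):r\in R_1\cup\{0\},\ \|a\|\le H\}
\]
has at most $(m+1)(3H_J)^M$ elements, and $|\V|^{1/s'}\le H_J^{O(d/s)}$. Assume the event of Lemma~\ref{lem:generic} for this set.

We claim that $\mathcal L$ has no nonzero vector of norm at most $H$. Take a vector of norm at most $H$, and let $v=v(0,a)$. Since $v_1=0$, \eqref{eq:par} gives $\|v\|\le H_J^{O(d/s)}\rho'$. We also have $v_i=k_i\cdot\Pi_ir_i$, so for large $C_0$,
\[
|k_i\cdot r_i|\le|v_i|+\|k_i\|\rho'\le H_J^{O(d/s)}\theta_j\le\theta_{j+1}.
\]
Thus $k_i\in W_i^{j+1}=W_i^j$, and $a_i=0$ for every $i$. This proves the claim.

Banaszczyk's transference theorem \cite{ban} states that $\lambda_1(\mathcal L)\lambda_{M'}(\mathcal L^*)\le M'$, where $M'\le M$ is the rank, $\mathcal L^*$ is the dual lattice, and $\lambda_k$ is the $k$th successive minimum. On input $\mathcal L^*$, the oracle therefore returns $M'$ independent dual vectors of norm at most $\gamma M/H=M/d^2$.

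For the correct $r$, the target $(0,-rPe_1/\rho')$ is within $2\sqrt n$ of the lattice point given by $a^\star$. The inner products of that point with the dual vectors are integers. They differ from those of the target by at most $2M\sqrt n/d^2<1/2$, so rounding recovers them, and they determine $a^\star$.

Apply this rounding for each $r\in R_1$ with $|r|\ge d^{-2}/2$. Among the resulting points that belong to $\mathcal L$, choose the one with the smallest $\Phi$. It has $\Phi\le H$, so \eqref{eq:err} gives
\[
\err\le\theta_{j+1}\le\rho\Gamma^J\le\rho(\gamma d)^{O((d/s)^3)}\le\epsilon.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

The proof has three parts. Appendix~\ref{app:fold} defines the hidden bits, Appendix~\ref{app:ent} shows that they have linear entropy, and Appendix~\ref{app:red} gives the reduction. Corollary~\ref{cor} is proved at the end.

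\subsection{Folding at the Turning Point}\label{app:fold}

Let $\tau>0$ be a small rational constant, and let $I_+=(u_0,u_0+\tau)$. Near $u_0$ we have $|\sigma(u)-\sigma(u_0)|\asymp|u-u_0|^\alpha$, and $\sigma$ is strictly monotone on each side, in opposite directions. So there is a $C^1$ bijection $\iota$ from $I_+$ onto an interval $I_-=(u_0-\tau',u_0)$ with $\sigma(\iota(u))=\sigma(u)$. It satisfies
\begin{equation}\label{eq:iota}
|\iota(u)-u_0|\asymp|u-u_0|,\qquad|\iota'(u)|=\frac{|\sigma'(u)|}{|\sigma'(\iota(u))|}\asymp1,
\end{equation}
with constants that do not depend on $\tau$.

Let $\ws$ be uniform on the sphere. Let $X_0$ contain the first $N=d-2$ inputs, and let $z=X_0\ws$. Define the \emph{folded} vector $\omega$ by $\omega_i=\iota^{-1}(z_i)$ if $z_i\in I_-$, and $\omega_i=z_i$ otherwise. Set
\[
S=\{i:\omega_i\in I_+\},\qquad g_i=\iota(\omega_i)-\omega_i,\qquad b_i=\mathbf 1\{z_i\in I_-\}\qquad(i\in S).
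\]
For $b'\in\{0,1\}^S$ let $z(b')=\omega+\sum_{i\in S}b_i'g_ie_i$. Then $z=z(b)$. The vector $\omega$ determines $S$, the $g_i$, and the noiseless labels $\sigma(z_i)=\sigma(\omega_i)$.

\subsection{The Entropy of the Hidden Bits}\label{app:ent}

\begin{lemma}\label{lem:ent}
Let $\pi(\cdot\mid X_0,\omega)$ be the conditional law of $b$. If $\tau$ is a small enough constant, there is $\kappa>0$ such that $\pi(b\mid X_0,\omega)\le e^{-\kappa d}$ with high probability.
\end{lemma}
\begin{proof}
In this proof $C$ and $c'$ do not depend on $\tau$. Let $\nu=\tau^3$, $\Sigma=X_0X_0^\top/N$ and $K=(\Sigma+\nu I)^{-1}$. Since $z\sim N(0,I_N)$, with high probability $|S|\asymp\tau N$ and $\|z\|^2\ge N/2$.

\emph{Comparison with a Gaussian density.} By Fact~\ref{fact:sphere}, given $X_0$ the vector $z$ is uniform on the ellipsoid $\{u:u^\top\Sigma^{-1}u\le N\}$. In particular $z^\top Kz\le N$. Let $f$ be this uniform density, and let $\varphi$ be the density of $N(0,\Sigma+\nu I)$. Stirling's formula for the volume of the ball gives
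\begin{align*}
\log f(z)&=-\tfrac N2\log(2\pi e)-\tfrac12\log\det\Sigma+O(\log d),\\
\log\varphi(z)&\ge-\tfrac N2\log(2\pi e)-\tfrac12\log\det(\Sigma+\nu I).
\end{align*}
By Lemma~\ref{lem:mp}, with high probability
\begin{equation}\label{eq:ratio}
\log\big(f(z)/\varphi(z)\big)\le2\tau^{3/2}N.
\end{equation}

\emph{A bound on the posterior.} Let $\mathcal J(b')=\prod_{i\in S}|\iota'(\omega_i)|^{b_i'}$. Folding maps $f$ to the density $\bar f(\omega)=\sum_{b'}f(z(b'))\mathcal J(b')$, and it maps $\varphi$ to a density $\bar\varphi$ in the same way. Since $\E[\bar\varphi(\omega)/\bar f(\omega)]\le1$, we have $\bar f(\omega)\ge\bar\varphi(\omega)/d$ with high probability.

Let $\mu$ be the product distribution on $\{0,1\}^S$ that is proportional to $\mathcal J$. By \eqref{eq:iota}, each of its atoms has mass at most $e^{-c'|S|}$. Write $\Delta=z(b')-z$ for $b'\sim\mu$. Then
\[
\pi(b\mid X_0,\omega)=\frac{f(z)\mathcal J(b)}{\bar f(\omega)}\le\frac{d\,\mu(b)f(z)}{\E_\mu\,\varphi(z+\Delta)}.
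\]
Applying Jensen's inequality to the denominator gives
\begin{equation}\label{eq:post}
\log\pi(b\mid X_0,\omega)\le\log d-c'|S|+\log\frac{f(z)}{\varphi(z)}+\mathcal E,\qquad\mathcal E:=\E_\mu\big[\Delta^\top Kz+\tfrac12\Delta^\top K\Delta\big].
\end{equation}

\emph{Bounding $\mathcal E$.} The law of $\Delta$ under $\mu$ is determined by $z$. The vector $\Delta$ is supported on $S$, where $|\Delta_i|\le C\tau$ and $|z_i|\le C$. Hence
\[
\|\Delta\|^2\le C\tau^3N,\qquad|\Delta\cdot z|\le C\tau^2N.
\]
Given $(\ws,z)$, the law of $X_0$ is invariant under left multiplication by orthogonal matrices that fix $z$. So the joint law of $(z,\mathcal E)$ is unchanged if we rotate $\Delta$ by an independent Haar-distributed matrix of this kind. After this rotation, $\Delta=\theta z+\Delta_\perp$, where $\theta=\Delta\cdot z/\|z\|^2$. For each $b'$, the direction of $\Delta_\perp$ is uniform in $z^\perp$ given $(z,K)$. We have
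\[
\Delta^\top Kz+\tfrac12\Delta^\top K\Delta\le(|\theta|+\theta^2)\,z^\top Kz+\Delta_\perp^\top Kz+\Delta_\perp^\top K\Delta_\perp.
\]
The first term is at most $C\tau^2N$. Over the rotation, the second term has mean zero and variance at most $\|\Delta\|^2\|Kz\|^2/(N-1)=O_\tau(N)$, because $\|Kz\|^2\le z^\top Kz/\nu\le N/\nu$. By Lemma~\ref{lem:mp}, the third term has mean at most
\[
\|\Delta\|^2\,\frac{\tr K}{N-1}\le C\tau^{3/2}N,
\]
and its variance is at most $C\|\Delta\|^4\|K\|^2/N=O_\tau(N)$. For each $b'$, the last two terms thus deviate from their means by $O_\tau(\sqrt N)$ in $L^1$. The same then holds for their average over $\mu$. By Markov's inequality, $\mathcal E\le C\tau^{3/2}N$ with high probability.

Substituting this and \eqref{eq:ratio} into \eqref{eq:post} gives $\log\pi(b\mid X_0,\omega)\le-c'\tau N+C\tau^{3/2}N$, for new constants $c',C$. For small $\tau$ this is at most $-\kappa d$.
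\end{proof}

Fix such $\tau$ and $\kappa$. The next lemma says that a short hint is not enough to estimate $\ws$.

\begin{lemma}\label{lem:hint}
There is $\epsilon_0>0$ with the following property. Let $Y$ be independent of $(\ws,X_0)$. Let $\Lambda$ be any function of $(\ws,X_0,Y)$ with values in a fixed set of size at most $e^{\kappa d/2}$. Then every estimator $\hat w=\hat w(X_0,\omega,Y,\Lambda)$ has $\err(\hat w)>2\epsilon_0$ with high probability.
\end{lemma}
\begin{proof}
Let $\zeta=\sqrt{2\epsilon_0}$. With high probability $\|X_0\|\le3\sqrt d$, and at most $\zeta d$ indices have $|z_i-u_0|\le\zeta$. Suppose that $\|w-\ws\|\le\zeta^2$. Then $\|X_0w-z\|^2\le9\zeta^4d$, so at most $9\zeta^2d$ indices have $|x_i\cdot w-z_i|\ge\zeta$. The string $(\mathbf 1\{x_i\cdot w<u_0\})_{i\in S}$ is therefore within Hamming distance $10\zeta d$ of $b$.

Choose $\epsilon_0$ so small that a Hamming ball of this radius has at most $e^{\kappa d/4}$ points. Take the union of these balls over $w=\pm\hat w$ and over all values of $\Lambda$. This set is determined by $(X_0,\omega,Y)$ and has at most $2e^{3\kappa d/4}$ points. On the event above, it contains $b$ whenever $\err(\hat w)\le2\epsilon_0$.

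The law of $b$ given $(X_0,\omega,Y)$ is still $\pi(\cdot\mid X_0,\omega)$. The points of the set that have mass at most $e^{-\kappa d}$ carry total mass at most $2e^{-\kappa d/4}$. By Lemma~\ref{lem:ent}, $b$ is a point of larger mass with probability $o(1)$.
\end{proof}

\subsection{The Reduction}\label{app:red}

We construct a test for a matrix $A\in\{0,\dots,q-1\}^{(\ell+2)\times N}$. In the \emph{uniform case}, $A$ is uniform. In the \emph{lossy case}, $A=FD+E\bmod q$, where $F\in\Z_q^{(\ell+2)\times\ell}$ is uniform and the entries of $D$ and $E$ are drawn from $\chi$. By a hybrid argument over the $N$ columns, a test with advantage $\delta/2$ solves $\LWE_{\ell,q}$ with advantage at least $\delta/(2d)$.

Let $\eta=d^{-6}$. The test proceeds as follows.
\begin{enumerate}
\item Draw $\ws$ and $X_0$, and compute $\omega$, $S$ and $g$. Reject unless $\|X_0\|\le3\sqrt d$, $\|X_0^+\|\le d$ and $\min_{i\in S}|g_i|\ge d^{-2}$.
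\item For $i\in S$ let $h_i=g_iX_0^+e_i$ and $h_i^*=x_i/g_i$. These satisfy $h_i^*\cdot h_{i'}=\mathbf 1\{i=i'\}$.
\item For $j=1,\dots,\ell+2$, draw $x_j^\circ\sim N(0,I_d)$. For each $i\le N$, draw $U_{ji}$ uniformly from $[A_{ji}/q,(A_{ji}+1)/q)$. Set
\[
x_j'=x_j^\circ+\eta\sum_{i\in S}\big(U_{ji}-\fr(x_j^\circ\cdot h_i/\eta)\big)\,h_i^*.
\]
\item Label the rows of $X_0$ and the vectors $x_j'$ using $\ws$ and fresh noise. Run the learner on these $d+\ell$ samples. Compute its error to accuracy $\epsilon_0/2$, and accept if the result is at most $3\epsilon_0/2$.
\end{enumerate}

Step 1 passes with high probability, by Lemma~\ref{lem:mp} and because $|g_i|\ge|z_i-u_0|$. Let $w_\perp$ be the projection of $\ws$ onto the two-dimensional kernel of $X_0$. The construction gives
\begin{equation}\label{eq:struct}
\ws=X_0^+\omega+w_\perp+\sum_{i\in S}b_ih_i,\qquad x_j'\cdot h_i\in\eta(\Z+U_{ji}),\qquad\eta\sum_{i\in S}\|h_i^*\|\le3d^{-5/2}.
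\end{equation}

\begin{lemma}[Uniform case]\label{lem:unif}
If $A$ is uniform, the test accepts with probability at least $\delta-o(1)$.
\end{lemma}
\begin{proof}
Condition on a pair $(\ws,X_0)$ that passes step 1. The $U_{ji}$ are independent and uniform on $[0,1)$, so the $x_j'$ are i.i.d. Use the linear coordinates on $\R^d$ given by $t_i=x\cdot h_i$ for $i\in S$, together with the remainder $x-\sum_it_ih_i^*$. Step 3 keeps the remainder and resamples $(t_i)$ uniformly within its cell of the grid $\eta\Z^S$. So the density of $x_j'$ at a point $x$ is an average of the Gaussian density over a cell that contains $x$.

By \eqref{eq:struct}, this cell has diameter at most $3d^{-5/2}$. The density at $x$ is therefore at least $1-3d^{-5/2}(\|x\|+1)$ times the Gaussian density. Hence each $x_j'$ is within $O(d^{-2})$ of $N(0,I_d)$ in total variation. Summing over $j$, the joint law of $\ws$ and the samples is within $o(1)$ of the true model.
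\end{proof}

\begin{lemma}[Lossy case]\label{lem:lossy}
If $c$ is small enough and $C$ is large enough, then in the lossy case the test accepts with probability $o(1)$.
\end{lemma}
\begin{proof}
Let $Y$ consist of $F$, $D$, $E$, the $x_j^\circ$, the $U_{ji}$, the label noise and the learner's randomness. It is independent of $(\ws,X_0)$, and every $x_j'$ is a function of $(X_0,\omega,Y)$. With high probability step 1 passes, all entries of $D$ and $E$ are at most $d$ in absolute value, and $\|x_j'\|\le2\sqrt d$ for all $j$. Call this event $\mathcal G$.

Extend $b$ by zeros to a vector in $\{0,1\}^N$. Then $Ab\equiv F(Db)+Eb\pmod q$. On $\mathcal G$ we have $\|Eb\|_\infty\le d^2$, and always $|U_{ji}-A_{ji}/q|\le1/q$. By \eqref{eq:struct}, there are thus integers $k_j$ with
\begin{equation}\label{eq:digits}
\Big|\sum_{i\in S}b_i(x_j'\cdot h_i)-\eta\Big(k_j+\fr\big((FDb)_j/q\big)\Big)\Big|\le\frac{2\eta d^2}{q}.
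\end{equation}
Moreover, $\|\sum_ib_ih_i\|=\|X_0^+(z-\omega)\|\le d^{3/2}$, so $|k_j|\le d^9$.

Let $\tilde w_\perp$ be the point closest to $w_\perp$ in a $(1/q)$-net of the unit disc of $\ker X_0$. The net depends only on $X_0$ and has at most $9q^2$ points. On $\mathcal G$, let the hint $\Lambda$ consist of $Db$, the integers $k_j$, and the index of $\tilde w_\perp$. Outside $\mathcal G$, let it be a dummy symbol. Since $\|Db\|_\infty\le d^2$ on $\mathcal G$, the number of possible hints is at most
\[
1+(3d^2)^\ell(3d^9)^{\ell+2}\cdot9q^2\le e^{15cd}\le e^{\kappa d/2},
\]
provided that $c\le\kappa/30$.

From $(X_0,\omega,Y,\Lambda)$ one can compute
\[
\tilde z_j=x_j'\cdot(X_0^+\omega+\tilde w_\perp)+\eta\Big(k_j+\fr\big((FDb)_j/q\big)\Big),
\]
with $\tilde z_j=0$ for the dummy symbol. By \eqref{eq:struct} and \eqref{eq:digits}, $|\tilde z_j-x_j'\cdot\ws|\le d/q$ on $\mathcal G$. Both numbers lie in $[-3\sqrt d,3\sqrt d]$, where $\sigma$ has Lipschitz constant $d^{O(1)}$.

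Now label each $x_j'$ by $\sigma(\tilde z_j)$ plus noise, in place of $\sigma(x_j'\cdot\ws)$ plus noise. The event $\mathcal G$ and the $\tilde z_j$ do not involve the label noise, which is Gaussian with variance $\varsigma^2$. So this changes the joint law of $\ws$ and the samples by at most $o(1)+d^{O(1)}/(q\varsigma)$ in total variation. This is $o(1)$ when $q\ge d^C/\varsigma$.

The first $N$ labels are $\sigma(\omega_i)$ plus noise. After the change, the learner's entire input is therefore a function of $(X_0,\omega,Y,\Lambda)$. By Lemma~\ref{lem:hint}, its error exceeds $2\epsilon_0$ with high probability, and the test rejects.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
The test runs in time $\mathrm{poly}(d,T)$. By Lemmas~\ref{lem:unif} and~\ref{lem:lossy}, it distinguishes the two cases with advantage $\delta-o(1)\ge\delta/2$. The hybrid argument completes the proof.
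\end{proof}

\subsection{Proof of Corollary~\ref{cor}}

Assume (i). Given a large rank $\ell$, choose $d$ with $\lfloor cd/\log d\rfloor=\ell$ and a prime $q\in[d^C/\varsigma,2d^C/\varsigma]$. The proof of Theorem~\ref{thm:hard} uses only the learner's output distribution, so it applies to quantum learners. It gives a quantum polynomial-time distinguisher for $\LWE_{\ell,q}$. Fact~\ref{fact:regev} then solves $\SIVP_\gamma$ with $\gamma=\mathrm{poly}(\ell)/\varsigma$. Since $d=O(\ell\log\ell)$, this gives (ii) with a slightly larger $\beta$.

Assume (ii). Repeating the algorithm and keeping the best valid output makes its failure probability negligible. Padding a lattice with short orthogonal vectors lets us assume that its rank is exactly $mn=O(d)$. Use the algorithm as the oracle in Theorem~\ref{thm:alg}(b), with $\epsilon=\epsilon_0$ and $d/s=O(\log d)$. The learner succeeds whenever $\log(1/\varsigma)\ge C\log^3d\cdot\log(\gamma d)$. This gives (i) with $\beta+4$ in the first version, and with any exponent in $(\beta,1)$ in the second.\qed

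\end{document}
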